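# Sharp Sensitivity Bounds for Polyhedral Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sensitive the PLUME mixture of experts can be to perturbations of its input. The upper bounds need no restriction on the weights, and at every fixed gate sharpness they are attained up to a constant factor. With $K$ experts, the largest Gaussian surface area of the posterior is of order $(\ln K)^{3/2}$, against $(\ln K)^{1/2}$ for a polyhedron with $K$ facets. We also find the exact order of the polynomial degree needed to approximate the posterior. This gives a quasi-polynomial learning algorithm at every fixed accuracy.

## 1 Introduction

A polyhedral classifier accepts a point when it satisfies $K$ linear inequalities. Such classifiers are very stable, even for large $K$. Nazarov showed that their Gaussian surface area is $O(\sqrt{\ln K})$ in every dimension (see Klivans et al., 2008). Kane (2014) proved the analogous optimal bound on the Boolean cube, and O'Donnell et al. (2018) gave another proof of it. These bounds lead to learning algorithms whose running time has an exponent logarithmic in $K$.

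Other combinations of halfspaces are much less stable. For rules that require $q\le K/2$ of the $K$ inequalities, Qin et al. (2026) bound the surface area by $O(q\sqrt{\ln(K/q)})$ and show that the factor $q$ is necessary. For arbitrary functions of $K$ halfspaces in $\mathbb R^d$, the agnostic learners of Pesenti et al. (2026) and Tikhonov & Vasilyan (2026) have dimension dependence $d^{\tilde O(K^2/\epsilon^2)}$.

Shah, Sastry & Manwani (2019) introduced PLUME, a smooth substitute for a polyhedral classifier. It mixes $K$ logistic experts through a softmax gate that reuses the parameters of the experts. The model becomes polyhedral as the sharpness $\gamma$ of the gate tends to infinity, but it is trained at finite $\gamma$, where the bounds above do not apply. The generalization bound given for it is exponential in $\gamma$ and in the weight norms. The sensitivity bounds of Hahn & Rofin (2024) for softmax attention also depend on the weights.

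In this paper we ask how much of the stability of a polyhedron survives at finite $\gamma$. We know of no earlier work on this question. Our contributions are these.

1. We prove that PLUME has average sensitivity $O(\sqrt n\,(\ln K)^{3/2})$ on $\{\pm1\}^n$, for all weights and all $\gamma$. With an independent gate it can be as large as order $\min\{n,K\sqrt n\}$.
2. For bounded $\gamma$, we find the exact order of the worst-case average sensitivity and Gaussian noise sensitivity, jointly in $K$ and the noise level. In particular, the bounds of Nazarov and Kane fail at every finite $\gamma$.
3. For fixed $\gamma$, we show that approximating all PLUME posteriors to Gaussian mean square error $\epsilon$ takes polynomials of degree
$$\Theta\big(\epsilon^{-2}(\ln K)^2\min\{\ln\ln K,\ \ln(1/\epsilon)\}\big).$$
We deduce a learning algorithm and an exponential separation between tied and independent gates.

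Section 2 defines the measures of sensitivity and Section 3 the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 draws the consequences, and Section 7 concludes.

## 2 Sensitivity of Classifiers

Throughout, $\nu\in\{1,2\}$, $n\ge2$ is an integer, and $p$ takes values in $[0,1]$.

### 2.1 Average Sensitivity

Let $x$ be uniform on $\{\pm1\}^n$, and let $x^{\oplus i}$ be $x$ with coordinate $i$ negated. Define
$$\mathrm{AS}_\nu(p)=\sum_{i=1}^n\mathbb E\,|p(x)-p(x^{\oplus i})|^\nu .$$
Our benchmark is the following result.

**Result 1** (Kane, 2014). *For $2\le K\le 2^n$, the largest average sensitivity of the indicator of an intersection of at most $K$ halfspaces is $\Theta(\sqrt{n\ln K})$.*

### 2.2 Noise Sensitivity and Surface Area

Let $X,X'$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $\rho=1-2/n$ and $Y=\rho X+\sqrt{1-\rho^2}X'$. Define
$$\mathrm{NS}_\nu(p,n)=\mathbb E\,|p(X)-p(Y)|^\nu,\qquad \Gamma(p)=\mathbb E\,\|\nabla p(X)\| .$$
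By the coarea formula, $\Gamma(p)$ is the Gaussian surface area of the region $\{p\ge\theta\}$, averaged over $\theta\in[0,1]$.

## 3 Mixture of Experts Model with a Tied Gate

Let $a_k$ be affine functions and let $\sigma(z)=1/(1+e^{-z})$. The PLUME posterior of the positive class is
$$p(x)=\sum_k g_k(x)\,\sigma(a_k(x)),\qquad g_k(x)=\frac{e^{-\gamma a_k(x)}}{\sum_j e^{-\gamma a_j(x)}} .$$
For $K\ge2$ and $\gamma>0$, let $\mathcal P_{K,\gamma}$ be the class of these functions with at most $K$ experts, in any dimension. Put $L=\ln(K+1)>1$ and
$$H_1=\min\Big\{L,\ \ln\Big(e+\frac n{L^2}\Big)\Big\},\qquad H_2=\min\Big\{H_1,\ \ln\Big(e+\frac L\gamma\Big)\Big\},$$
$$\Psi_\nu(n)=\min\big\{1,\ L\sqrt{H_\nu/n}\big\}.$$
We will prove that
$$c\,\Psi_\nu(n)\ \le\ \sup_{p\in\mathcal P_{K,\gamma}}\mathrm{NS}_\nu(p,n)\ \le\ \frac1n\sup_{p\in\mathcal P_{K,\gamma}}\mathrm{AS}_\nu(p)\ \le\ C\,\Psi_\nu(n).\tag{1}$$
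The first supremum is over all dimensions, and the second is in dimension $n$. The upper bound holds for every $\gamma$, and $C$ always denotes an absolute constant. The lower bound holds for $\gamma\le\gamma_0$, where $\gamma_0\ge1$ is arbitrary and $c>0$ depends only on $\gamma_0$.

The middle inequality is the standard embedding argument of Peres (2004) and Diakonikolas et al. (2009).

**Lemma 2.** *Let $S=\frac1n\sup_{p\in\mathcal P_{K,\gamma}}\mathrm{AS}_\nu(p)$. Every $p\in\mathcal P_{K,\gamma}$ satisfies $\mathrm{NS}_\nu(p,n)\le S$. Also $\mathbb E|p(U)-p(V)|^\nu\le S$ whenever $U$ has independent coordinates and $V$ is obtained by resampling each of them independently with probability $1/n$.*

*Proof:* Let $x$ be uniform on $\{\pm1\}^n$. Put $X=n^{-1/2}\sum_ix_iZ_i$ with independent standard Gaussian vectors $Z_i$. Negating a uniformly chosen $x_i$ produces a pair $(X,Y)$ with the required law. Given the $Z_i$, the function $x\mapsto p(X)$ belongs to $\mathcal P_{K,\gamma}$, which proves the first claim.

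For the second, draw two independent copies of $U$ and assign the coordinates independently and uniformly to $n$ bins. Let $x_i$ select the copy used in bin $i$. The resulting vector is again affine in $x$, and the same argument applies. ∎

## 4 Weight Independent Upper Bounds

Write $u_k=-\gamma a_k$, $F=\ln\sum_ke^{u_k}$ and $s_k=\sigma(-u_k/\gamma)$. Then $g_k=e^{u_k-F}$ and $p=\sum_kg_ks_k$.

An edge of the cube in direction $i$ has endpoints $x^-$ and $x^+$, whose $i$th coordinates are $-1$ and $+1$. Write $f^\pm=f(x^\pm)$ and $[f]=f^+-f^-$, and put
$$\delta_k=[u_k],\qquad \Delta=[F].$$
The number $\delta_k$ depends only on the direction of the edge, and
$$g_k^+=g_k^-\,e^{\delta_k-\Delta}.\tag{2}$$
For a function $Q$ of the edge, let $\langle Q\rangle$ be the sum over $i$ of its average over the edges in direction $i$. Thus $\langle1\rangle=n$ and $\mathrm{AS}_\nu(p)=\langle|[p]|^\nu\rangle$. Let $B=\sqrt{nL}$.

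The first lemma is a fractional form of the correlation argument behind Result 1.

**Lemma 3.** *Let $\pi_k$ be nonnegative functions on the cube, one for each expert, with $\sum_k\pi_k\le1$. If $T:\mathbb R\to[-h,h]$, then*
$$\Big|\Big\langle\sum_k[\pi_k]\,T(\delta_k)\Big\rangle\Big|\le3hB .$$

*Proof:* The average of $[f]$ in direction $i$ is $2\,\mathbb E\,x_if(x)$. Let $\delta_{ki}$ be the value of $\delta_k$ in direction $i$, and let $S_k=\sum_ix_iT(\delta_{ki})$. The expression inside the absolute value equals
$$2\,\mathbb E\sum_k\pi_kS_k\le2\,\mathbb E\max\{0,\max_kS_k\}\le2h\sqrt{2n\ln(K+1)},$$
where the last step is the maximal inequality for sub-Gaussian variables. The same bound holds with $-T$ in place of $T$. ∎

**Lemma 4.** *Let $T:\mathbb R\to[-h,h]$ be nondecreasing, and put $D_T=\sum_k[g_k]T(\delta_k)$. Then*
$$D_T=\sum_k|[g_k]|\,|T(\delta_k)-T(\Delta)|\qquad\text{and}\qquad\langle D_T\rangle\le3hB .$$

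*Proof:* Since $\sum_k[g_k]=0$, we may subtract $T(\Delta)$ from each $T(\delta_k)$. By (2), $[g_k]$ has the sign of $\delta_k-\Delta$. This gives the identity, and Lemma 3 gives the bound. ∎

**Lemma 5.** *Let $\Lambda$ be the length of $\{z\in[-L,L]:F^-\le z\le F^+\}$. Then $\langle\Lambda\rangle\le24LB$.*

*Proof:* Fix $t\in\mathbb R$ and adjoin a constant score $u_0=t$. The new gates are $\tilde g_k=e^{u_k}/(e^t+e^F)$, and $\tilde g_0=1-\sigma(F-t)$. Apply the identity of Lemma 4 to the enlarged family with $T=\operatorname{sgn}$, where $\operatorname{sgn}0=0$. If $[\tilde g_0]\ne0$, the new $\Delta$ is nonzero. Keeping only the term $k=0$ therefore gives
$$|[\sigma(F-t)]|\le\sum_{k\ge1}[\tilde g_k]\operatorname{sgn}\delta_k .$$
By Lemma 3, $\langle|[\sigma(F-t)]|\rangle\le3B$.

For $|z|\le L$ we have $\int_{-L}^L\sigma'(z-t)\,dt\ge\sigma(L)-\frac12\ge\frac14$. Hence $\Lambda\le4\int_{-L}^L|[\sigma(F-t)]|\,dt$, and the claim follows. ∎

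Now fix $r>0$. In each direction we separate the experts into fast and slow ones:
$$[p]=Q_{\rm f}+Q_{\rm s},\qquad Q_{\rm f}=\sum_{|\delta_k|>r}[g_ks_k],\qquad Q_{\rm s}=\sum_{|\delta_k|\le r}[g_ks_k].$$

**Lemma 6.** *Let $h=\ln(e+\sqrt L/r)$. Then $\langle|Q_{\rm f}|\rangle\le CB\sqrt{L\min\{L,h\}}$.*

*Proof:* By the reflection $x\mapsto-x$, it suffices to bound $\langle|Q|\rangle$ for $Q=\sum_{\delta_k>r}[g_ks_k]$.

We first reduce to hard experts. For a standard logistic variable $\zeta$ we have $s_k=\Pr(u_k-\gamma\zeta\le0)$. Subtracting $\gamma\zeta$ from all the scores changes neither $g_k$ nor $\delta_k$. By Jensen's inequality, it is enough to prove the bound for arbitrary affine scores with
$$s_k=\mathbb 1\{u_k\le0\}.$$

Lemma 3 gives $|\langle Q\rangle|\le3B$. Since $|Q|=2\max\{Q,0\}-Q$, we only need upper bounds on $Q$. When $\delta_k>0$ we have $s_k^+\le s_k^-$, so
$$Q\le\sum_{\delta_k>r}[g_k]\,s_k^+ .\tag{3}$$
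Define
$$D_0=\sum_{\delta_k>r}[g_k],\qquad D_1=\frac1K\sum_{\delta_k>r}\big[\min\{e^{u_k},1\}\big].$$
Here $D_0\ge0$ by Lemma 4, and $D_1\ge0$ term by term. By Lemma 3, $\langle D_0\rangle$ and $\langle D_1\rangle$ are at most $3B$. There are three kinds of edges.

*Case 1: $\Delta\le r$ or $F^+\le0$.* In the first event every $[g_k]$ in (3) is positive. In the second every $s_k^+$ equals 1, because $u_k\le F$. Either way, $Q\le D_0$.

*Case 2: $\Delta>r$ and $F^+\ge L$.* For $\delta_k>r$ we have $[g_k]\le e^{-F^+}[e^{u_k}]\le[e^{u_k}]/K$. If $s_k^+=1$, then $u_k^-<u_k^+\le0$. Hence $Q\le D_1$.

*Case 3: $\Delta>r$ and $0<F^+<L$.* Here $\Lambda\ge\min\{\Delta,L\}$. For $\delta_k>0$, equation (2) gives $-[g_k]\le g_k^-\min\{\Delta,1\}$. So (3) gives $Q\le D_0+\Lambda$.

The three cases and Lemma 5 show that $\langle|Q|\rangle\le CLB$. This proves the lemma when $h>L$.

Suppose now that $h\le L$. Put $\alpha=\sqrt{h/L}\in[L^{-1/2},1]$ and
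$$T(z)=\ln\max\big\{1,\ \min\{z,2\sqrt L\}/r\big\},$$
so that $0\le T\le2h$. We claim that in Case 3
$$Q\le\alpha\Lambda+2D_T/\alpha .\tag{4}$$
If $\Delta>1/\alpha$, then $\alpha\Lambda\ge1\ge Q$. Otherwise $\Lambda=\Delta$ and $r<\Delta<(1+\alpha)\Delta\le2\sqrt L$. An expert with $\delta_k\le(1+\alpha)\Delta$ has
$$[g_k]=g_k^+(1-e^{\Delta-\delta_k})\le\alpha\Delta\,g_k^+ ,$$
so these experts contribute at most $\alpha\Lambda$ to (3). Every other expert has $T(\delta_k)-T(\Delta)\ge\ln(1+\alpha)\ge\alpha/2$. By Lemma 4, they contribute at most $2D_T/\alpha$. This proves (4).

Combining (4) with Cases 1 and 2,
$$\langle\max\{Q,0\}\rangle\le6B+24\alpha LB+12hB/\alpha=6B+36B\sqrt{Lh}.\qquad∎$$

**Lemma 7.** *Let $\tau=\sum_{|\delta_k|\le r}|[g_k]|$. Then*
$$\langle\tau^2\rangle\le C(1+r)B\qquad\text{and}\qquad\langle|Q_{\rm s}|\rangle\le C\big(B+\sqrt{rnB}\big).$$

*Proof:* Let $T(z)$ be $z/r$ truncated to $[-2,2]$, so that $\langle D_T\rangle\le6B$. If $|\Delta|>2r$, Lemma 4 gives $\tau\le D_T$. If $|\Delta|\le2r$, we use $|[g_k]|\le(g_k^++g_k^-)|\delta_k-\Delta|$, which follows from (2). By the Cauchy–Schwarz inequality,
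$$\tau^2\le2\sum_{|\delta_k|\le r}\frac{[g_k]^2}{g_k^++g_k^-}\le2\sum_{|\delta_k|\le r}|[g_k]|\,|\delta_k-\Delta|\le2rD_T .$$
Since $\tau\le2$, every edge satisfies $\tau^2\le2(1+r)D_T$ and $\tau\le D_T+\sqrt{2rD_T}$. This gives the first claim, and also $\langle\tau\rangle\le6B+\sqrt{12rnB}$.

Write $Q_{\rm s}=Q'+Q''$, where $Q'$ collects the terms with $\delta_k\ge0$. As in (3), $Q'\le\tau$ and $-Q''\le\tau$. Therefore $|Q_{\rm s}|\le4\tau-Q'+Q''$. Lemma 3 bounds $|\langle Q'\rangle|$ and $|\langle Q''\rangle|$ by $3B$, and the second claim follows. ∎

We can now prove the main upper bound.

**Theorem 8.** *For every $\gamma>0$ and every $p\in\mathcal P_{K,\gamma}$ on $\mathbb R^n$,*
$$\mathrm{AS}_\nu(p)\le C\,n\,\Psi_\nu(n).$$

*Proof:* The bound $\mathrm{AS}_\nu(p)\le n$ is trivial, so we must show that $\mathrm{AS}_\nu(p)\le CL\sqrt{nH_\nu}$.

For $\nu=1$, take $r=L^{3/2}/\sqrt n$. Then $\sqrt{rnB}=L\sqrt n$ and $h=\ln(e+\sqrt n/L)\le2\ln(e+n/L^2)$. Lemmas 6 and 7 give the claim. In particular, $\mathrm{AS}_1(p)\le CLB$.

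For $\nu=2$, we already have $\mathrm{AS}_2\le\mathrm{AS}_1$. It remains to prove the bound with $\ln(e+L/\gamma)$ in place of $H_2$. Take $r=\min\{\gamma,L\}/\sqrt L$, so that $h\le2\ln(e+L/\gamma)$. Since $|Q_{\rm f}|\le1$, Lemma 6 gives $\langle Q_{\rm f}^2\rangle\le CL\sqrt{nh}$.

The function $\sigma$ is $\frac14$-Lipschitz, so $|Q_{\rm s}|\le\tau+r/(4\gamma)\le\tau+1/(4\sqrt L)$. Thus either $|Q_{\rm s}|\le2\tau$ or $|Q_{\rm s}|\le1/\sqrt L$, and
$$Q_{\rm s}^2\le4\tau^2+|Q_{\rm s}|/\sqrt L .$$
Lemma 7 gives $\langle\tau^2\rangle\le C\sqrt L\,B$, because $r\le\sqrt L$. Lemma 6 gives $\langle|Q_{\rm s}|\rangle\le\mathrm{AS}_1(p)+\langle|Q_{\rm f}|\rangle\le CLB$. Hence $\langle Q_{\rm s}^2\rangle\le CL\sqrt n$. Finally, $[p]^2\le2Q_{\rm f}^2+2Q_{\rm s}^2$. ∎

## 5 Matching Lower Bounds

As in the lower bound of Result 1, we start from many rarely violated constraints. The new step is to replace each facet by about $\sqrt{LH_\nu}$ parallel transitions. This is possible because repeating an expert raises its share of the gate without changing its prediction. (By continuity, the copies can afterwards be made distinct.)

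Fix $\gamma_0\ge1$ and $\gamma\le\gamma_0$. Put $A=100\gamma_0$ and $H=H_\nu\in[1,L]$. For the construction, assume that
$$4A^2\le L\le\sqrt n.\tag{5}$$
Define
$$t=\sqrt{L/2},\quad \mu=\frac{e^{-t^2/2}}{t\sqrt{2\pi}},\quad d=\Big\lfloor\frac1{100\mu}\Big\rfloor,\quad\omega=\frac t{32\sqrt n},$$
$$\kappa=\sqrt{H/L},\quad\beta=\frac A{\kappa^2},\quad J=\Big\lfloor\frac{\sqrt{HL}}{2A}\Big\rfloor,\quad b_j=\frac{8\omega}\kappa e^{\kappa(j-1)}\quad(1\le j\le J).$$
Then $J\ge1$, $\kappa\le1$, $\beta\kappa\ge100$, $\kappa J\le H/4$ and $\beta\kappa J\le L/2$. Also,
$$b_J\le\frac L{4\sqrt n}e^{H/2}\le\frac L{4\sqrt n}\sqrt{e+n/L^2}\le\frac12 .$$

On $\mathbb R^d$ we use the coordinates $z_i=t(t-x_i)$. Under the Gaussian measure, $z_i$ has density $\mu\exp(z-z^2/(2t^2))$. This is at most $\mu e^z$ everywhere and at least $\mu$ on $[0,1]$.

For $i\le d$ and $j\le J$, let group $(i,j)$ consist of $\lceil e^{\beta\kappa(J+1-j)}\rceil$ copies of the expert
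$$a_{ij}(x)=\frac\beta\gamma\Big(\frac{z_i}{b_j}-1\Big).$$
The number of experts is at most $4de^{L/2}\le te^{3L/4}\le K$, so the resulting posterior $p$ belongs to $\mathcal P_{K,\gamma}$. The unnormalized gate weight of group $(i,j)$ is $W_j(z_i)$, where
$$W_j(z)=\big\lceil e^{\beta\kappa(J+1-j)}\big\rceil\,e^{\beta(1-z/b_j)} .$$

Let $I_j=[b_j-w_j,\,b_j+w_j]$, where $w_j=\kappa b_j/8$ if $\nu=1$ and $w_j=\omega$ if $\nu=2$. In both cases $\omega\le w_j\le\kappa b_j/8$. Every $z\in I_j$ has $|\ln(z/b_j)|\le\kappa/7$, so the $I_j$ are disjoint subintervals of $(0,1)$.

**Lemma 9.** *Suppose that (5) holds.*

*(a) If $z\in I_j$, then $W_j(z)\ge1$ and $\sum_{l\ne j}W_l(z)\le W_j(z)/100$.*

*(b) If $z\ge2$, then $\sum_jW_j(z)\le4e^{-\beta z}$.*

*(c) For every $j$, $\beta w_j/(\gamma b_j)\ge6$.*

*Proof:* (a) First, $W_j(z)\ge e^{\beta\kappa-\beta\kappa/8}\ge1$. Write $z=b_je^\xi$ with $|\xi|\le\kappa/7$, and let $\phi(v)=e^v-1-v$. Then
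$$\frac{W_l(z)}{W_j(z)}\le2\exp\big(\beta\phi(\xi)-\beta\phi(\xi+\kappa(j-l))\big).$$
The function $\phi$ is convex, and $v^2/3\le\phi(v)\le v^2$ on $[-1,1]$. For $l\ne j$ we have $|\xi+\kappa(j-l)|\ge\frac67\kappa|j-l|$. It follows that
$$\phi(\xi)\le\tfrac1{49}\kappa^2,\qquad\phi(\xi+\kappa(j-l))\ge\tfrac{12}{49}\kappa^2|j-l| .$$
The ratio is therefore at most $2e^{-A|j-l|/5}\le2e^{-20|j-l|}$. Summing over $l\ne j$ proves (a).

(b) Since $b_J\le\frac12$ and $z\ge2$, we have $z/b_j\ge2ze^{\kappa(J-j)}\ge2z+4\kappa(J-j)$. Using $\kappa+1\le z$, we get $W_j(z)\le2e^{-\beta z-3\beta\kappa(J-j)}$. Now sum over $j$.

(c) For $\nu=1$ the ratio is $\beta\kappa/(8\gamma)\ge100/8$. For $\nu=2$, use $\sqrt H\le e^{H/4}$ and $e^H\le e+L/\gamma$. The ratio is at least
$$\frac A{8\gamma}\sqrt{\frac LH}\,e^{-H/4}\ge\frac A{8\gamma}\sqrt{\frac L{e+L/\gamma}}=\frac A{8\sqrt{e\gamma^2/L+\gamma}}\ge\frac A{16\gamma_0}>6.\qquad∎$$

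**Theorem 10.** *For every $\gamma_0\ge1$ there is $c>0$ such that, for all $K,n\ge2$ and $0<\gamma\le\gamma_0$,*
$$\sup_{p\in\mathcal P_{K,\gamma}}\mathrm{NS}_\nu(p,n)\ge c\,\Psi_\nu(n).$$

*Proof:* If $L>\sqrt n$, replace $K$ by the smaller number $\lfloor e^{\sqrt n}\rfloor-1$, for which $\Psi_\nu(n)\ge\frac12$. So we may assume that $L\le\sqrt n$. If $L<4A^2$, a single steep expert suffices, because a halfspace through the origin has noise sensitivity $\arccos(1-2/n)/\pi\ge2/(\pi\sqrt n)$. We may thus assume (5) and use the posterior $p$ constructed above.

*Isolating one coordinate.* Let $E_i$ be the event that, both at $X$ and at $Y$,
$$z_l\ge2\ \text{ for all }l\ne i\qquad\text{and}\qquad\sum_{l\ne i}\sum_jW_j(z_l)\le\frac1{100}.$$
At either point, the first condition fails with probability at most $d\mu e^2<0.08$. By Lemma 9(b),
$$\mathbb E\sum_{l,j}W_j(z_l)\mathbb 1\{z_l\ge2\}\le4d\mu\int_2^\infty e^{(1-\beta)z}\,dz\le10^{-4}.$$
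Markov's inequality now gives $\Pr(E_i)\ge\frac12$. The event $E_i$ is independent of $(X_i,Y_i)$ and symmetric in $X$ and $Y$.

Let $f(z)$ be the mean of $p$ when $z_i$ is set to $z$ and the other coordinates are those of $X$, conditioned on $E_i$. By symmetry, the other coordinates of $Y$ give the same function $f$.

*Counting the transitions.* On $E_i$, if $z_i\in I_j$, Lemma 9(a) shows that group $(i,j)$ holds at least $0.98$ of the gate. By Lemma 9(c) and $\sigma(3)>0.95$, we have $f\le0.1$ on the first quarter of $I_j$ and $f\ge0.9$ on its last quarter. For $v\in[\omega/4,\omega/2]$, cancelling the overlap gives
$$\int_{b_j-w_j}^{b_j+w_j-v}\big(f(z+v)-f(z)\big)\,dz\ge0.8\,v\ge\frac\omega5 .$$
When $\nu=2$, the interval of integration has length at most $2\omega$. By the Cauchy–Schwarz inequality, the integral of the square is then at least $\omega/50$. Summing over $j$, for either value of $\nu$,
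$$\int_0^1|f(z+v)-f(z)|^\nu\,dz\ge\frac{J\omega}{50}.\tag{6}$$

*Summing over the coordinates.* Given $z_i(X)=z\in(0,1)$, the increment $z_i(Y)-z=t(X_i-Y_i)$ is Gaussian. Its mean $2tX_i/n$ lies in $[0,64\omega]$, because $0<X_i<t\le\sqrt n$. Its standard deviation $t\sqrt{1-\rho^2}$ lies in $[45\omega,64\omega]$. So its density on $[\omega/4,\omega/2]$ is at least $c_0/\omega$, for an absolute constant $c_0>0$.

The events $E_i\cap\{0<z_i(X)<1\}$ are disjoint. By Jensen's inequality, conditionally on $E_i$ and $(X_i,Y_i)$, and by (6),
$$\mathrm{NS}_\nu(p,n)\ge\frac d2\cdot\mu\cdot\frac{c_0}\omega\int_{\omega/4}^{\omega/2}\int_0^1|f(z+v)-f(z)|^\nu\,dz\,dv\ge\frac{c_0\,d\mu}{400}\,J\omega .$$
Since $d\mu\ge1/200$ and $J\ge\sqrt{HL}/(4A)$, this is at least $cL\sqrt{H/n}$. ∎

Lemma 2 and Theorems 8 and 10 together prove (1).

## 6 Surface Area, Degree and Learning

As in (1), the upper bounds below hold for every $\gamma$ with absolute constants. The lower bounds in Corollaries 11 and 12 hold for $\gamma\le\gamma_0$, with constants depending on $\gamma_0$.

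**Corollary 11.** $\ cL^{3/2}\le\sup_{p\in\mathcal P_{K,\gamma}}\Gamma(p)\le CL^{3/2}$.

*Proof:* Each $p$ is smooth with bounded gradient. By dominated convergence, $\sqrt n\,\mathrm{NS}_1(p,n)\to2\sqrt{2/\pi}\,\Gamma(p)$ as $n\to\infty$. The upper bound follows from (1) and $H_1\le L$.

For the lower bound, integrate along the path $X\cos\theta+X'\sin\theta$, whose velocity is a standard Gaussian vector independent of its position (Pisier, 1986). This gives
$$\mathrm{NS}_1(p,n)\le\sqrt{2/\pi}\,\arccos(\rho)\,\Gamma(p)\le3\Gamma(p)/\sqrt n .$$
Apply (1) with $n\ge L^2e^L$, for which $\Psi_1(n)=L^{3/2}/\sqrt n$. ∎

Let $R_m(p)$ be the squared Gaussian $L^2$ distance from $p$ to the polynomials of degree less than $m$.

**Corollary 12.** *For $m\ge2$,*
$$c\,\Psi_2(m)\le\sup_{p\in\mathcal P_{K,\gamma}}R_m(p)\le C\,\Psi_2(m).$$
*Consequently, for $\epsilon$ below a constant depending on $\gamma_0$, the least $m$ with $\sup_pR_m(p)\le\epsilon$ is of order*
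$$\frac{L^2}{\epsilon^2}\min\Big\{L,\ \ln\frac1\epsilon,\ \ln\Big(e+\frac L\gamma\Big)\Big\}.$$

*Proof:* Let $q_j$ be the squared norm of the degree $j$ part of the Hermite expansion of $p$. Then $R_m=\sum_{j\ge m}q_j$ and
$$\mathrm{NS}_2(p,n)=2\sum_j\big(1-(1-2/n)^j\big)q_j .$$
Taking $n=m$ gives $R_m\le\mathrm{NS}_2(p,m)\le C\Psi_2(m)$. The bound $R_1\le\Psi_2(1)=1$ is trivial.

For the lower bound, note that $\sqrt j\,\Psi_2(j)$ is nondecreasing in $j$. Hence $\sum_{j=1}^mR_j\le2Cm\Psi_2(m)$, and $\Psi_2(Mm)\ge\Psi_2(m)/\sqrt M$ for every integer $M\ge1$. Since $1-(1-2/n)^j\le\min\{1,2j/n\}$,
$$\tfrac12\mathrm{NS}_2(p,Mm)\le R_m+\frac2{Mm}\sum_{j=1}^mR_j\le R_m+\frac{4C}M\Psi_2(m).$$
By Theorem 10, $\sup_pR_m\ge\big(\frac c{2\sqrt M}-\frac{4C}M\big)\Psi_2(m)$. Choose $M$ large enough, depending only on $\gamma_0$.

Finally, put $z=m/L^2$. For $\epsilon\le\frac12$, the inequality $\Psi_2(m)\le\epsilon$ reads
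$$\min\{L,\ \ln(e+z),\ \ln(e+L/\gamma)\}\le\epsilon^2z .$$
Solving for $z$ gives the last claim. ∎

Thus, at constant accuracy, the degree is of order $(\ln K)^2$, although the squared surface area can be of order $(\ln K)^3$.

The passage from sensitivity to learning follows Linial et al. (1993) and Klivans et al. (2008).

**Corollary 13.** *Let $x$ be standard Gaussian in $\mathbb R^d$ or uniform on $\{\pm1\}^d$, and let $\eta(x)=\Pr(y=1\mid x)$ be arbitrary. For $\epsilon\le\frac12$, there is an algorithm using $(d+1)^{O(\epsilon^{-2}L^2\ln(1/\epsilon))}$ independent examples and arithmetic operations whose output $\hat\eta$ satisfies*
$$\mathbb E\|\hat\eta-\eta\|_2\le\inf_{\gamma>0}\ \inf_{p\in\mathcal P_{K,\gamma}}\|p-\eta\|_2+2\sqrt\epsilon .$$

*Proof:* Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $m$. For some $m=O(\epsilon^{-2}L^2\ln(1/\epsilon))$, we have $\|p-\Pi p\|_2^2\le\epsilon$ for all $\gamma$ and all $p\in\mathcal P_{K,\gamma}$. In the Gaussian case this is Corollary 12. On the cube the same proof applies, using the second part of Lemma 2 and the eigenvalues $(1-1/m)^j$. Therefore
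$$\|\eta-\Pi\eta\|_2\le\|\eta-p\|_2+\sqrt\epsilon .$$
The function $\Pi\eta$ has at most $(d+1)^m$ coefficients $\mathbb E[\mathbb 1\{y=1\}\chi(x)]$, where $\chi$ runs over the orthonormal Hermite or Walsh basis. Estimate each by its mean over $N=\lceil(d+1)^m/\epsilon\rceil$ examples. Each estimate has variance at most $1/N$, so the resulting polynomial satisfies $\mathbb E\|\hat\eta-\Pi\eta\|_2^2\le\epsilon$. ∎

### Comparison Results

Table 1 compares the worst cases for polyhedra and for PLUME.

| | Polyhedra with $K$ facets | PLUME with $K$ experts |
|---|---|---|
| Average sensitivity | $\Theta(\min\{n,\sqrt{nL}\})$ | $\Theta(\min\{n,L\sqrt{nH_1}\})$ |
| Gaussian surface area | $\Theta(L^{1/2})$ | $\Theta(L^{3/2})$ |
| Degree for squared error $\epsilon$ | $O(L/\epsilon^2)$ | $\Theta(\epsilon^{-2}L^2\min\{\ln L,\ln(1/\epsilon)\})$ |

*Table 1. Here $L=\ln(K+1)$ and $\gamma$ is fixed.*

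The polylogarithmic dependence on $K$ comes from the tie between gate and experts. To see this, let $S$ count the positive coordinates of $x\in\{\pm1\}^n$. An independent gate can use the scores $\lambda(2jS-j^2)$, for $K$ consecutive integers $j$ around $n/2$. As $\lambda\to\infty$, it selects the $j$ nearest to $S$. Take constant experts that alternate between values near 0 and near 1. The average sensitivity is then of order $\min\{n,K\sqrt n\}$.

**Corollary 14.** *Approximating the $\{0,1\}$-valued parity function on the uniform cube to mean absolute error $\frac14$ takes $O(\sqrt n)$ experts with an independent softmax gate. PLUME needs $e^{\Omega(\sqrt n)}$ experts, whatever the value of $\gamma$.*

*Proof:* The first claim follows from the construction above and Chebyshev's inequality for $S$. For the second, the triangle inequality gives $\mathrm{AS}_1(p)\ge n/2$ for any such approximation $p$. By Theorem 8, $(L^2/n)\ln(e+n/L^2)$ is then at least a positive absolute constant. This forces $L=\Omega(\sqrt n)$. ∎

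## 7 Conclusions

Tying the gate to the experts keeps the sensitivity of PLUME polylogarithmic in $K$, with no bound on the weights. At finite sharpness the model is nevertheless less stable than a polyhedron, and we have determined the loss up to constants. The bounds concern the posterior, and the decision regions on average over the threshold. They leave open the sensitivity of the single region $\{p\ge\frac12\}$. The degree lower bound limits polynomial approximation only, so faster learning algorithms of other kinds may exist.
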